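# A Short Proof of the Utility Guarantee for Adaptive Community Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A community sensing system recruits strategic users under a budget, and learns what a user can sense only after hiring her. How much utility can it secure truthfully? Singla and Krause (2013) proved that their mechanism SeqTGreedy obtains a fraction $\frac{e-1}{3e}-\gamma$ of the utility of the best adaptive policy, where $\gamma$ is the relative size of one user's contribution.

We give a short proof of this theorem, with the better fraction $\frac13-\frac{2\gamma}{3}$. It uses one inequality read off the stopping rule and one application of the tower rule. We also show that the accompanying claim of budget feasibility is false: the payments of SeqTGreedy can exceed the budget. Its non-adaptive variant always respects the budget, and we prove that this variant also attains the originally claimed fraction.

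## 1 Introduction

Privately owned sensors can monitor traffic or air quality, but their owners may want to be paid for disclosing where they are. In the model of Singla and Krause (2013), each user submits a price and an obfuscated description of the locations she covers. The system hires users one at a time, sees the true locations of each hire, and adapts its later choices.

**The main guarantee** in this model is Theorem 4 of that paper. It compares the truthful mechanism SeqTGreedy with SeqOpt, the best adaptive policy that knows the costs and pays nothing beyond them.

**The original proof** goes through a third policy, the untruthful greedy policy SeqGreedy. One lemma compares SeqOpt with SeqGreedy by unrolling a recurrence, bounding the resulting product, and passing to the limit $1-1/e$. A second lemma compares SeqGreedy with SeqTGreedy. We need neither the third policy nor the recurrence.

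### 1.1 Overview of our approach

Let $D$ be the sum of the expected gains of the recruited users, each taken at the moment of recruitment, and let $f_{\max}$ bound the contribution of one user. When the mechanism stops, no remaining user offers more than $2(D+f_{\max})/B$ per unit of cost. Running SeqOpt afterwards with budget $B$ therefore adds at most $2(D+f_{\max})$ in expectation. The mean of $D$ is at most the mechanism's own expected utility $\mathrm{ALG}$. Hence
$$\mathrm{OPT}\le \mathrm{ALG}+2(\mathrm{ALG}+f_{\max}).$$

Our contributions are:

- A short proof of the main guarantee for the unchanged mechanism, with an asymptotically tight constant (Theorem 4). **The whole proof is Appendix C**, which uses no other appendix and no cited result.
- An account of the other three claims made for the mechanism. Truthfulness and individual rationality hold, but budget feasibility does not (Theorems 1–3).
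- A proof that the non-adaptive variant has all four properties (Theorem 5).

### 1.2 Related Work

Singer (2010) introduced budget feasible mechanisms. Chen, Gravin and Lu (2011) analyzed the greedy proportional share rule with half the budget, on which SeqTGreedy is based. Anari, Goel and Nikzad (2014) obtained the factor $1/3$ in large markets, and Han and Lu (2026) give recent guarantees without a large market assumption. These papers concern utilities that are known in advance.

The closest work is that of Jalaly and Tardos (2017). For known utilities, their Lemma 3.2 compares the proportional share rule directly with the optimum at the first rejected seller. That idea is theirs, and when all profiles are deterministic our argument reduces to theirs. They do not treat random profiles or an adaptive benchmark.

Running one policy after another, and bounding the second by its cost times the best remaining gain per unit cost, is due to Golovin and Krause (2011). Tang and Yuan (2022) use this device for a policy whose threshold is fixed beforehand from an estimate of the optimum. Our proof combines it with the Jalaly–Tardos comparison. The link between them is to keep the random quantity $D$, and to exchange it for utility only after taking expectations. We know of no earlier proof of the adaptive theorem besides the original.

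In Theorem 5, the budget argument is that of Chen, Gravin and Lu. The comparison with an independent copy of the profiles is in the spirit of the adaptivity gap bounds of Asadpour and Nazerzadeh (2016) and Bradac, Singla and Zuzic (2019).

## 2 Problem Statement

We use the model of Singla and Krause.

**Sensing utility.** There is a finite set $\mathcal V$ of locations and a nonnegative, monotone, submodular function $f:2^{\mathcal V}\to\mathbb R$.

**Profiles of users.** There is a set $\mathcal W$ of $N$ users. User $w$ covers a random set $Y_w\subseteq\mathcal V$, which is revealed when she is recruited. These sets are independent and have known distributions. We write $Y_S=\bigcup_{s\in S}Y_s$, and $\mathbf y_S$ for the observed profiles of the users in $S$. One user contributes at most $f_{\max}$, that is, $f(Y_w)-f(\emptyset)\le f_{\max}$.

**Gains.** If the observations $\mathbf y_S$ cover the locations $A$, the *gain* of a user $w\notin S$ is
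$$\Delta(w\mid\mathbf y_S)=\mathbb E\big[f(A\cup Y_w)-f(A)\big]\in[0,f_{\max}].$$
By independence, this is the conditional expected increase in utility from recruiting $w$. The bracket is nonincreasing in $A$, so **gains never increase as observations accumulate**.

**Costs and benchmark.** User $w$ has a private cost $c_w$ and submits a bid $b_w$. We write $c(S)$ and $b(S)$ for sums over $S$. The policy divides by bids, so we take them to be positive. (If zero bids are allowed and recruited first, the proof of Theorem 4 is unchanged.)

The budget $B$ is strict: a mechanism is *budget feasible* if its payments total at most $B$ on every realization. SeqOpt is the best adaptive policy whose selected set $O$ always satisfies $c(O)\le B$. We put
$$\mathrm{OPT}=\mathbb E f(Y_O),\qquad \gamma=f_{\max}/\mathrm{OPT}.$$

## 3 Existing Mechanisms

Both mechanisms below are from Singla and Krause (2013).

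### 3.1 Allocation policy of SeqTGreedy

The policy has a parameter $\alpha\ge1$, whose standard value is $2$. A user's *ratio* is her current gain divided by her bid. Start with $S=\emptyset$ and $D=0$, and repeat the following while unexamined users remain.

1. Examine the unexamined user $w$ of largest ratio, breaking ties in a fixed order. Let $\Delta_w=\Delta(w\mid\mathbf y_S)$.
2. *Budget test.* If $b(S)+b_w>B$, discard $w$ and begin the next round.
3. *Share test.* If $b_w>\dfrac B\alpha\cdot\dfrac{\Delta_w}{D+\Delta_w}$, stop. Here $0/0$ is read as $0$.
4. Add $w$ to $S$, add $\Delta_w$ to $D$, and observe $Y_w$.

We write $\mathrm{ALG}=\mathbb E f(Y_S)$ for the expected utility of the final set under truthful bids.

### 3.2 Payments of SeqTGreedy

Fix the other users' bids and a realization $\mathbf y$ of all profiles. The *threshold* $\tau_w(\mathbf y)$ is the supremum of the bids with which $w$ is recruited, or $0$ if there are none. Each participant $s$ is paid the conditional mean of her threshold given the final observations:
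$$\theta_s=\mathbb E[\tau_s(\mathbf Y)\mid\mathbf y_S].$$

### 3.3 The non-adaptive variant

The function $G(S)=\mathbb E f(Y_S)$ is nonnegative, monotone and submodular. ConstTGreedy runs the same policy with the gains $G(S\cup\{w\})-G(S)$, ignores all observations, and pays thresholds. Equivalently, it is SeqTGreedy on the deterministic instance in which each user is her own location and the utility is $G$.

## 4 Analysis of the Mechanisms

Theorems 1–4 are numbered to match the corresponding statements of Singla and Krause. The proofs are in the appendices.

**Theorem 1.** *SeqTGreedy is truthful in expectation: whatever the others bid, the bid $b_w=c_w$ maximizes the expected profit of $w$.*

**Theorem 2.** *SeqTGreedy is individually rational: $\theta_s\ge b_s$ for every participant $s$.*

As in the original paper, both follow from Myerson's (1981) threshold argument, applied to each realization.

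**Theorem 3.** *SeqTGreedy is not budget feasible for any fixed $\alpha\ge1$. For every $K$ there is an instance on which, under truthful bids, its payments exceed $KB$ with positive probability.*

This contradicts Theorem 3 of Singla and Krause. The proof of their Lemma 5 replaces the sum $D$ of expected gains by the realized utility, and the two can be far apart on a given realization. The utility guarantee concerns only the allocation policy and is unaffected.

**Theorem 4 (main theorem).** *For every $\alpha\ge1$, SeqTGreedy satisfies*
$$\mathrm{OPT}\le(1+\alpha)\,\mathrm{ALG}+\alpha f_{\max}.$$
*In particular, for $\alpha=2$,*
$$\mathrm{ALG}\ \ge\ \Big(\frac13-\frac{2\gamma}3\Big)\mathrm{OPT}\ \ge\ \Big(\frac{e-1}{3e}-\gamma\Big)\mathrm{OPT}.$$

The argument is the one outlined in Section 1.1. For $\gamma=0.01$ it raises the guarantee from $0.20$ to more than $0.32$.

The constant $1/3$ is tight for $\alpha=2$. Let each user cover her own location of value $1$, with additive utility. Take $k$ users of cost $1/k$, another $2k+1$ users of cost $2$, and $B=4k+3$. The mechanism stops after the $k$ cheap users, while SeqOpt affords all $3k+1$.

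**Theorem 5.** *For $\alpha=2$, ConstTGreedy is truthful, individually rational and budget feasible. Its expected utility is at least $\big(\frac14-\frac\gamma2\big)\mathrm{OPT}$, and hence at least $\big(\frac{e-1}{3e}-\gamma\big)\mathrm{OPT}$.*

The benchmark here is still the adaptive optimum. So one mechanism does have all four properties originally claimed. Appendix D also gives a polynomial-time version for the case where $G$ can only be sampled.

## 5 Conclusions and Future Work

The utility guarantee of SeqTGreedy follows directly from its stopping rule, without any analysis of the untruthful greedy policy. A strict budget can be met by giving up adaptivity, with the constant $1/4$ in place of $1/3$. We have not determined whether SeqTGreedy respects the budget in expectation, or whether a modified adaptive mechanism attains $1/3$ under a strict budget.

## Appendix A. Proof of Theorems 1 and 2

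**Lemma 1.** *Fix a realization and the other bids. A recruited user is still recruited if she lowers her bid.*

**Proof.** Until she is examined, the run coincides with the run without her. With a lower bid she is examined at the same point of that run or earlier. At that point her gain is no smaller, and $D$ and $b(S)$ are no larger, so she passes both tests. ∎

**Proof of Theorems 1 and 2.** The final observations determine whether $w\in S$. By the tower rule, her expected profit under any bid is therefore
$$\mathbb E\big[\mathbf 1\{w\in S\}\,(\tau_w(\mathbf Y)-c_w)\big].$$
The threshold does not depend on her bid. By Lemma 1, bidding $c_w$ wins when $\tau_w>c_w$ and loses when $\tau_w<c_w$. This maximizes the integrand on every realization, which proves Theorem 1.

All realizations consistent with $\mathbf y_S$ produce the same run. On each of them a participant $s$ wins with bid $b_s$, so $\tau_s\ge b_s$. Averaging proves Theorem 2. ∎

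## Appendix B. Proof of Theorem 3

**The instance.** Fix an integer $k>2\alpha K$. For $1\le i\le k$ there is a location $\ell_i$ of weight $L_i=2^{i+1}k$, and there are locations $m_i,p_i$ of weight $1$. The utility is the covered weight, and $M$ is the total weight. There are $2k$ users:

- User $a_i$ always covers $\{\ell_i,m_i\}$.
- User $u_i$ covers $\{m_i,p_i\}$. With probability $\varepsilon$ she is *lucky* and also covers $p_1,\dots,p_{i-1}$ and $\ell_{i+1},\dots,\ell_k$.

Choose the costs so that, at $\varepsilon=0$, the initial ratios strictly decrease along $a_1,u_1,\dots,a_k,u_k$ and the last exceeds half the first. Scale them so that each is at most $B/(4\alpha kM)$. They then total at most $B/2$. Since always $D+\Delta_w\le2kM$, a truthful user of gain at least $1$ passes the share test.

Every gain is an integer plus a term in $[0,\varepsilon M]$. Take $\varepsilon>0$ so small that $\varepsilon M<1$, that these terms reverse none of the strict comparisons of ratios used below, and that $\varepsilon M/c_w<2\alpha/B$ for all $w$. A truthful user of gain below $1$ then has ratio below $2\alpha/B$.

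Consider the realization in which every $u_i$ is lucky. It has probability $\varepsilon^k$.

**The truthful run.** Recruiting $a_i$ covers $m_i$. This halves the ratio of $u_i$, up to the $\varepsilon$ term, and puts it below all the initial ratios. So the policy first recruits $a_1,\dots,a_k$. It then recruits $u_1,\dots,u_k$ in this order, since $p_i$ is still uncovered at the turn of $u_i$. All profiles are observed, so each payment equals the threshold at this realization.

**The thresholds.** Let $a_i$ bid $B/(2\alpha)$ instead. All bids still total at most $B$, so nobody fails the budget test. While $\ell_i$ is uncovered, her ratio is at least $2\alpha/B$. Anyone examined ahead of her during this time therefore has gain at least $1$ and is recruited.

Unless her turn comes sooner, the run begins with $a_1,\dots,a_{i-1},u_i$. These users leave $\ell_i$ uncovered. The only other users who can cover $\ell_i$ are the $u_h$ with $h<i$. Both $m_h$ and $p_h$ are now covered, so these users have gain below $1$ and do not precede her. Hence $a_i$ is examined with gain at least $L_i$.

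At that moment, each $a_h$ with $h<i$ has added at most $L_h+1$ to $D$. Each $a_j$ with $j>i$ has added at most $1$, because $u_i$ covered $\ell_j$ first. Each $u_j$ has added at most $3$. Thus
$$D\le\sum_{h<i}L_h+4k=L_i,$$
and $a_i$ passes the share test. Her threshold is therefore at least $B/(2\alpha)$. The payments total at least $kB/(2\alpha)>KB$. ∎

## Appendix C. Proof of Theorem 4

**Lemma 2.** *On every realization, the final values of $S$ and $D$ satisfy*
$$\Delta(w\mid\mathbf y_S)\le\alpha\,(D+f_{\max})\,\frac{b_w}{B}\qquad\text{for all }w\notin S.$$

**Proof.** If everyone is recruited, there is nothing to prove. Otherwise let $u$ be the first user to fail a test, $r=\Delta_u/b_u$ her ratio then, and $T\subseteq S$ the set recruited before her. At that moment every user outside $T$ has ratio at most $r$, and ratios never increase. So it suffices to show
$$rB\le\alpha\Big(\sum_{s\in T}\Delta_s+\Delta_u\Big),$$
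as the right side is at most $\alpha(D+f_{\max})$.

If $u$ fails the share test, this is the failed test rearranged. Suppose she fails the budget test. Each $s\in T$ was preferred to $u$, whose ratio was then at least $r$, so $\Delta_s\ge rb_s$. Hence $rB\le r\,b(T\cup\{u\})\le\sum_{s\in T}\Delta_s+\Delta_u$. ∎

**Proof of Theorem 4.** Consider a process with two phases. First run SeqTGreedy with truthful bids. Then run SeqOpt from its beginning on the same realization, showing it only the profiles it requests, and add each user it selects who is not already in $S$. The process ends with the set $S\cup O$.

Whether another user is added, in which phase, and who she is, are all determined by the observations made so far. Her gain is the conditional expectation of the utility she adds. By the tower rule, *the expected increase in utility during either phase equals the expected sum of the gains of the users added in that phase.*

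In the first phase the gains sum to $D$, so
$$\mathbb E D=\mathrm{ALG}-f(\emptyset)\le\mathrm{ALG}.$$
In the second phase each added user $w$ has gain at most $\Delta(w\mid\mathbf y_S)$. By Lemma 2 and $c(O)\le B$, these gains sum to at most $\alpha(D+f_{\max})$ on every realization. Since $f$ is monotone,
$$\mathrm{OPT}\le\mathbb E f(Y_{S\cup O})\le\mathrm{ALG}+\alpha(\mathbb ED+f_{\max})\le(1+\alpha)\mathrm{ALG}+\alpha f_{\max}.\qquad∎$$

*Remark.* The proof applies to any nonnegative objective whose gains lie in $[0,f_{\max}]$ and never increase, that is, to adaptive monotone, adaptive submodular objectives. The first inequality of the last display then follows by running the two phases in the opposite order.

## Appendix D. Proof of Theorem 5

By the equivalence in Section 3.3, Theorems 1 and 2 and Lemma 2 apply to ConstTGreedy. The set $S$ is now deterministic, and $D=G(S)-G(\emptyset)$.

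**Budget feasibility.** In any run, the recruits' bids total at most $B/2$. Indeed, if the last recruit has ratio $r$, then every recruit had ratio at least $r$, and the share test gives $r\,b(S)\le D\le rB/2$.

Fix $s\in S$, recruited with gain $\Delta_s$. Suppose she also wins with a bid $b'\ge b_s$, being recruited after the set $T$ with ratio $r'$. The set $T$ contains her original predecessors, so $r'b'\le\Delta_s$. No member of $S$ has been discarded in the new run, since each bids at most $B/2$ and so do the recruits in total. Thus each $w\in S\setminus(T\cup\{s\})$ has gain at most $r'b_w$ at that moment. Submodularity and the share test give
$$D\le G(T\cup\{s\})-G(\emptyset)+r'b(S)\le r'B/2+r'B/2.$$
Hence $b'\le B\Delta_s/D$. The thresholds therefore sum to at most $B$.

**Utility.** Let $A$ be an independent copy of $Y_S$. Monotonicity, submodularity and nonnegativity give
$$f(Y_O)\le f(Y_S)+f(Y_{O\setminus S})\le f(Y_S)+f(A)+\sum_{w\in O\setminus S}\big(f(A\cup Y_w)-f(A)\big).$$
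SeqOpt decides whether to select $w$ before seeing $Y_w$, so the event $w\in O$ is independent of $(A,Y_w)$. Taking expectations,
$$\mathrm{OPT}\le2G(S)+\sum_{w\notin S}\Pr[w\in O]\,\big(G(S\cup\{w\})-G(S)\big).\tag{1}$$
By Lemma 2 and $\mathbb E\,c(O)\le B$, the sum is at most $2(G(S)+f_{\max})$. So $\mathrm{OPT}\le4G(S)+2f_{\max}$. ∎

*Remark.* If $G$ can only be sampled, run the mechanism on its average $\hat G$ over $O(N^5)$ simulated realizations, drawn independently of the bids. This function is monotone and submodular, so truthfulness, individual rationality and budget feasibility hold exactly.

By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|\hat G-G|\le\eta:=f_{\max}/(N+1)$ on all $2^N$ sets. On this event the sum in (1) is at most
$$2(\hat G(S)+f_{\max})+2N\eta\le2G(S)+4f_{\max}.$$
The expected utility is therefore at least $0.9\big(\frac14-\gamma\big)\mathrm{OPT}\ge\big(\frac{e-1}{3e}-\gamma\big)\mathrm{OPT}$.
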